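# How much social power is too much: sharp pairwise conditions for the wisdom of finite crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ individuals with independent unbiased estimates, which an influence process combines into a weighted average. Tian, Wang and Bullo proved that this average beats the arithmetic mean if the weights are non-uniform and, for every pair with variance ratio $r\ge1$, the more accurate member has between $1$ and $r$ times the weight of the other. A theorem of Bryan, Zhou and Li relaxes $r$ to $2r-1$. We show that the exact pairwise threshold is
$$2r-1+\frac{2(r-1)^2}{n+1-r}\qquad(r<n+1),$$
and that no upper limit is needed when $r\ge n+1$. This is one case of a theorem that bounds the collective variance from above and from below, without assuming that the weights are ordered or strictly positive. For every group size and every level of performance, its conditions are the weakest that use only the variance ratio and weight ratio of each pair. For the Friedkin–Johnsen model with susceptibilities in $(0,1)$, the same threshold applies to an explicit index of stubbornness, and it is sharp on every strongly connected network.

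## 1. Introduction

**Problem description and motivation.** Social influence replaces the equal weights of a simple average by an allocation of social power. Shifting some power toward accurate individuals reduces the collective variance, but shifting too much increases it. We ask where the boundary lies for criteria that compare individuals two at a time, and how large a gain or loss such criteria can certify.

**Literature review.** Golub and Jackson [3] studied when averaging dynamics learn the truth as the population grows. For finite groups, Tian, Wang and Bullo [7, Theorem 3.3] proved that the wisdom is optimized exactly when the social power $x_i$ is inversely proportional to the variance $\sigma_i^2$. They also proved that a non-uniform allocation improves the wisdom if it is *gap-consistent*:
$$1\le x_i/x_j\le r\qquad\text{whenever } r=\sigma_j^2/\sigma_i^2\ge1. \tag{1.1}$$
A condition of this form appears earlier in the work of Klein and Sprenger [4] on group judgements. In the opposite direction, non-uniform allocations ordered against accuracy undermine the wisdom [7, Section 4].

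The strongest earlier ratio condition known to us comes from regression. Bryan, Zhou and Li [1, Theorem 1] proved that least squares with positive weights $x_i$ is at least as efficient as ordinary least squares for *every* single-regressor design if and only if
$$1\le x_i/x_j\le 2r-1\qquad\text{whenever } r=\sigma_j^2/\sigma_i^2\ge1. \tag{1.2}$$
A crowd corresponds to the constant regressor, for which their theorem gives sufficiency only. Tukey [8] bounded the loss caused by approximate weights, taking the optimal weights as the benchmark.

Razaq and Altafini [5] extended the framework of [7] to signed networks and correlated estimates. Tian et al. [6] optimized Friedkin–Johnsen susceptibilities for biased estimates.

**Contributions.** First, we prove a two-sided bound on the collective variance (Theorem 3.5). Its upper half has a parameter $\theta$, and for $\theta\le 1$ it guarantees a fraction $1-\theta^2$ of the largest possible variance reduction. The case $\theta=0$ is the optimality condition of [7]. We determine the equality cases and prove that no pairwise rule, in the sense of Definition 3.2, does better.

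Second, the case $\theta=1$ gives the exact threshold for improvement, which is strictly more permissive than (1.1) and (1.2) for every $n\ge2$ and $r>1$. It also gives the critical exponent for power-law allocations and the exact pairwise criterion for undermining.

Finally, we transfer the threshold to the Friedkin–Johnsen model on strongly connected networks with susceptibilities in $(0,1)$. The resulting test does not require computing the social power.

**Paper organization.** Section 2 fixes the model. Section 3 contains the main theorem and its consequences for improvement. Section 4 treats undermining, Section 5 treats opinion dynamics, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $[z]$ for the diagonal matrix with diagonal $z$, and $a_+=\max\{a,0\}$. The simplex is $\Delta_n=\{z\in\mathbb R^n: z\ge0,\ \mathbf 1^\top z=1\}$. A vector is *uniform* if it is a multiple of $\mathbf 1$.

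## 2. Mathematical formulation

We use the model of [7]. There are $n\ge2$ independent initial estimates $y_i(0)$ with a common mean and variances $\sigma_i^2>0$. The influence process converges to $Vy(0)$, where $V$ is a deterministic row-stochastic matrix. The average of the final estimates is $x^\top y(0)$, where $x=V^\top\mathbf 1/n\in\Delta_n$ is the *social power allocation*. We call $(\sigma^2,x)$ a *configuration*. Put
$$\mathcal E(x)=\sum_i x_i^2\sigma_i^2,\qquad \mathcal E^0=\mathcal E(\mathbf 1/n),\qquad \mathcal E^*=\Big(\sum_i\sigma_i^{-2}\Big)^{-1}.$$
Lagrange's identity for the vectors $(x_i\sigma_i)_i$ and $(1/\sigma_i)_i$ gives
$$\mathcal E(x)-\mathcal E^*=\mathcal E^*\sum_{i<j}\frac{(x_i\sigma_i^2-x_j\sigma_j^2)^2}{\sigma_i^2\sigma_j^2}. \tag{2.1}$$
Thus $\mathcal E^*$ is the minimum of $\mathcal E$ on $\Delta_n$.

**Definition 2.1 (Effects on the wisdom [7]).** The wisdom is *improved* if $\mathcal E(x)<\mathcal E^0$, *optimized* if $\mathcal E(x)=\mathcal E^*$, and *undermined* if $\mathcal E(x)>\mathcal E^0$.

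## 3. The role of pairwise gaps in improving and optimizing the wisdom

### 3.1. Graded consistency notions

For $i\ne j$, let
$$p_{ij}=\max\{x_i,x_j\}+(n-1)\min\{x_i,x_j\},\qquad q_{ij}=(n-1)\max\{x_i,x_j\}+\min\{x_i,x_j\}.$$

**Definition 3.1 (Graded consistency).** Let $\theta\ge0$. A configuration is *$\theta$-consistent* if
$$n\,|x_i\sigma_i^2-x_j\sigma_j^2|\le\theta\,p_{ij}\,|\sigma_i^2-\sigma_j^2|\qquad\text{for all }i\ne j. \tag{3.1}$$
It is *$\theta$-inconsistent* if
$$n\,|x_i\sigma_i^2-x_j\sigma_j^2|\ge\theta\,q_{ij}\,|\sigma_i^2-\sigma_j^2|\qquad\text{for all }i\ne j. \tag{3.2}$$

The second property is not the negation of the first, since each constrains all pairs.

Suppose that $n-1$ individuals share one variance and one social power. We speak of a *leader configuration* if the remaining individual has strictly more power, and of an *outsider configuration* if that individual has strictly less.

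To state optimality, we formalize criteria such as (1.1) and (1.2).

**Definition 3.2 (Pairwise rules).** A *pairwise rule* is a set $R\subset(0,\infty)\times[0,1]$ containing $(1,1)$. It may depend on $n$. A configuration *obeys* $R$ if, in some labelling with $x_1\ge\dots\ge x_n$,
$$(\sigma_j^2/\sigma_i^2,\ x_j/x_i)\in R\qquad\text{for all }i<j\text{ with }x_i>0.$$

### 3.2. The effects of graded consistency

Fix $\theta>0$ and write $v_i=\sigma_i^2$ and $h_i=nx_iv_i/\theta$. For a $\theta$-consistent configuration, label the individuals so that $x_1\ge\dots\ge x_n$, and set
$$t_{ij}=p_{ij}-1,\qquad g_{ij}=\frac{(v_i-v_j)^2-(h_i-h_j)^2}{v_iv_j}. \tag{3.3}$$
For a $\theta$-inconsistent configuration, label them so that $x_1\le\dots\le x_n$, and set
$$t_{ij}=1-q_{ij},\qquad g_{ij}=\frac{(h_i-h_j)^2-(v_i-v_j)^2}{v_iv_j}. \tag{3.4}$$

In both cases we need $\sum_{i<j}g_{ij}\ge0$, although individual terms can be negative. The next two lemmas show that each negative term is paid for by pairs joining its two members to third individuals.

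**Lemma 3.3 (Compensation among pairs).** Let $(t_{ij})_{i\ne j}$ and $(g_{ij})_{i\ne j}$ be symmetric real arrays such that

- (a) $t_{ik}\ge t_{jk}$ whenever $i<j$ and $k\notin\{i,j\}$;
- (b) $\sum_{k\ne i}t_{ik}\le0$ for every $i$;
- (c) $g_{ij}<0$ implies $t_{ij}>0$;
- (d) if $i<j<k$, $g_{ij}<0$ and $t_{ik}<0$, then $|t_{ik}|\,|g_{ij}|<t_{ij}(g_{ik}+g_{jk})$.

Then $\sum_{i<j}g_{ij}\ge0$, with equality only if every $g_{ij}$ is zero.

**Lemma 3.4 (Three-individual inequalities).** The arrays (3.3) of a $\theta$-consistent configuration satisfy (a)–(d). So do the arrays (3.4) of a $\theta$-inconsistent configuration.

The proofs are in Appendices A and B.

**Theorem 3.5 (Sharp pairwise bounds on the collective variance).** Let $n\ge2$ and $\theta\ge0$.

(i) Every $\theta$-consistent configuration satisfies
$$\mathcal E(x)-\mathcal E^*\le\theta^2(\mathcal E^0-\mathcal E^*). \tag{3.5}$$

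(ii) Every $\theta$-inconsistent configuration satisfies
$$\mathcal E(x)-\mathcal E^*\ge\theta^2(\mathcal E^0-\mathcal E^*). \tag{3.6}$$

(iii) Suppose $\theta>0$ and $x\ne\mathbf 1/n$. Equality holds in (i) exactly for leader configurations with equality throughout (3.1). It holds in (ii) exactly for outsider configurations with equality throughout (3.2).

(iv) If all configurations of size $n$ that obey a pairwise rule satisfy (3.5), then all of them are $\theta$-consistent. If all of them satisfy (3.6), then all of them are $\theta$-inconsistent.

*Proof.* For $\theta=0$, statements (i) and (ii) follow from (2.1). For $\theta>0$, apply (2.1) to $x$ and to $\mathbf 1/n$ to obtain
$$\theta^2(\mathcal E^0-\mathcal E^*)-(\mathcal E(x)-\mathcal E^*)=\pm\frac{\theta^2\mathcal E^*}{n^2}\sum_{i<j}g_{ij},$$
with the plus sign for (3.3) and the minus sign for (3.4). Lemmas 3.3 and 3.4 now give (i) and (ii).

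Regarding (iii), equality forces every $g_{ij}$ to vanish, so $|h_i-h_j|=|v_i-v_j|$ for all pairs. Hence $v_i=v_j$ implies $x_i=x_j$. Also, $v_i\ne v_j$ implies $t_{ij}\ge0$, by (3.1) or (3.2).

Since $x_1\ne x_n$, we get $t_{1n}\ge0$. Properties (a) and (b) then force $t_{1k}=0$ for every $k\ge2$. Both $p$ and $q$ are strictly increasing in each social power, so $x_2=\dots=x_n$. For distinct $i,j\ge2$ it follows that $t_{ij}<t_{1j}=0$, and therefore $v_i=v_j$. This is the stated configuration, and $t_{1k}=g_{1k}=0$ gives equality in (3.1) or (3.2). Conversely, the stated configurations have $t_{1k}=0$ for all $k\ge2$, so all their $g_{ij}$ vanish.

Regarding (iv), let $(r,w)$ belong to the rule. The configuration $\sigma^2=(1,r,\dots,r)$, $x\propto(1,w,\dots,w)$ obeys the rule. By (2.1), inequality (3.5) for this configuration is equivalent to
$$n|1-wr|\le\theta\,(1+(n-1)w)\,|1-r|. \tag{3.7}$$
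By homogeneity, this is (3.1) for any pair with ratios $(r,w)$. Pairs with $x_i=x_j=0$ satisfy both (3.1) and (3.2) trivially. This proves the first claim.

For the second claim, take $\sigma^2=(1,\dots,1,r)$ and $x\propto(1,\dots,1,w)$. Then (3.6) is equivalent to $n|1-wr|\ge\theta(n-1+w)|1-r|$, which is (3.2) for a pair with ratios $(r,w)$. ∎

### 3.3. The threshold for improving the wisdom

For $1\le r<n+1$, define
$$\varphi_n(r)=\frac{(2n-1)r-(n-1)}{n+1-r}=2r-1+\frac{2(r-1)^2}{n+1-r}.$$

**Corollary 3.6 (The largest admissible gap).**

(i) A configuration is $1$-consistent if and only if, whenever $r=\sigma_j^2/\sigma_i^2\ge1$,
$$x_j\le x_i\qquad\text{and}\qquad(n+1-r)\,x_i\le\big((2n-1)r-(n-1)\big)\,x_j. \tag{3.8}$$
The second inequality says $x_i\le\varphi_n(r)x_j$ if $r<n+1$, and it is automatic otherwise.

(ii) If (3.8) holds and $x\ne\mathbf 1/n$, then the wisdom is improved, with one exception. In a leader configuration whose leader attains equality in the second inequality, $\mathcal E(x)=\mathcal E^0$.

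(iii) If $1<r<n+1$ and $w>\varphi_n(r)$, then the configuration $\sigma^2=(1,r,\dots,r)$, $x\propto(w,1,\dots,1)$ undermines the wisdom.

*Proof.* Let $v_i\le v_j$. If $x_i<x_j$, then
$$n(x_jv_j-x_iv_i)>nx_j(v_j-v_i)\ge q_{ij}(v_j-v_i)\ge p_{ij}(v_j-v_i), \tag{3.9}$$
so (3.1) fails for $\theta=1$. If $x_i\ge x_j$, then
$$n(x_jv_j-x_iv_i)\le nx_j(v_j-v_i)\le p_{ij}(v_j-v_i), \tag{3.10}$$
and the first inequality is strict when $x_i>x_j$. So (3.1) with $\theta=1$ reduces to
$$n(x_i-rx_j)\le(r-1)(x_i+(n-1)x_j),$$
which is the second inequality in (3.8). This proves (i).

Statement (ii) follows from Theorem 3.5(i) and (iii). The configuration in (iii) violates (3.1) for $\theta=1$, so the equivalence leading to (3.7) gives $\mathcal E(x)>\mathcal E^0$. ∎

For example, let $\sigma^2=(1,2,3)$ and $x=(0.7,0.2,0.1)$. Both (1.1) and (1.2) fail. The configuration is nevertheless $9/11$-consistent, so Theorem 3.5 certifies at least $40/121$ of the largest possible variance reduction.

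Next consider allocations $x_i\propto\sigma_i^{-2\alpha}$. Conditions (1.1) and (1.2) cover all variance vectors only when $\alpha\le1$. The true range is larger.

**Corollary 3.7 (Critical exponent).** Let $\alpha_n=\inf_{1<r<n+1}\ln\varphi_n(r)/\ln r$. If $0<\alpha<\alpha_n$, the allocation $x_i\propto\sigma_i^{-2\alpha}$ improves the wisdom for every non-uniform $\sigma^2$. If $\alpha>\alpha_n$, it undermines the wisdom for some $\sigma^2$. Moreover,
$$\alpha_n\ge\frac{\ln(2n+1)}{\ln(n+1)}>1,\qquad \alpha_n=1+\frac{\ln2+o(1)}{\ln n}\quad(n\to\infty).$$

*Proof.* The first two claims follow from Corollary 3.6, because $x>0$ and $x_i/x_j=r^\alpha$.

The function $s\mapsto\ln(2e^s-1)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $\ln(2r-1)/\ln r$ is nonincreasing for $r>1$. Since $\varphi_n(r)\ge2r-1$, the lower bound follows. For the matching asymptotic upper bound, take $r=n/\ln n$, where $\varphi_n(r)=(2+o(1))r$. ∎

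## 4. The role of pairwise gaps in undermining the wisdom

**Corollary 4.1 (Reversed or excessive gaps undermine the wisdom).** A configuration is $1$-inconsistent if and only if every pair with $x_i>x_j$ and $r=\sigma_j^2/\sigma_i^2>1$ satisfies
$$\big(2n-1-(n-1)r\big)\,x_i\ge\big((n+1)r-1\big)\,x_j. \tag{4.1}$$
If this holds and $x\ne\mathbf 1/n$, then the wisdom is undermined, with one exception. In an outsider configuration whose outsider has the larger variance and attains equality in (4.1), $\mathcal E(x)=\mathcal E^0$.

*Proof.* Take $\theta=1$. Pairs with equal variances or equal powers satisfy (3.2). By (3.9), pairs in which the less accurate member has more power satisfy it strictly. For the remaining pairs, the strict form of (3.10) and $p_{ij}\le q_{ij}$ reduce (3.2) to
$$n(x_i-rx_j)\ge(r-1)((n-1)x_i+x_j),$$
which is (4.1). Now apply Theorem 3.5(ii) and (iii). ∎

The ordering-reverse theorem of [7, Section 4] is the case in which no pair has to be tested. Corollary 4.1 also covers groups in which some gaps are reversed and others are excessive. By Theorem 3.5(iv), it is the widest pairwise criterion that guarantees $\mathcal E(x)\ge\mathcal E^0$.

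## 5. Improving the wisdom with opinion dynamics

### 5.1. The French–DeGroot model

Consider $y(k+1)=([\gamma]C+I-[\gamma])y(k)$. Here $C$ is irreducible and row-stochastic, with zero diagonal and left Perron vector $c$, and $\gamma\in(0,1]^n\setminus\{\mathbf 1\}$. The social power is $x_i\propto c_i/\gamma_i$ [7, Section 5.2]. Conditions (3.1), (3.2), (3.8) and (4.1) are homogeneous in $x$, so they can be tested directly on the numbers $c_i/\gamma_i$.

### 5.2. The Friedkin–Johnsen model

Let $W$ be irreducible and row-stochastic, with left Perron vector $c>0$, and let $\lambda\in(0,1)^n$. The Friedkin–Johnsen model [2] is
$$y(k+1)=[\lambda]Wy(k)+(I-[\lambda])y(0). \tag{5.1}$$
Its limit matrix is $V=(I-[\lambda]W)^{-1}(I-[\lambda])$. Since $V_{ii}\ge1-\lambda_i$, the social power $x$ is positive. Define the stubbornness index
$$\kappa_i=c_i(1-\lambda_i)/\lambda_i .$$
Up to scale, $\kappa$ is the social power after infinitely many concatenated discussions; see [5, Lemma 1]. The social power of a single discussion generally differs from it, but the two are linked as follows.

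**Lemma 5.1 (Transfer of social power).** Suppose that $\kappa$ is non-uniform. Put $P=\{i:nx_i>1\}$ and $N=\{j:nx_j<1\}$, with $a_i=nx_i-1$ on $P$ and $b_j=1-nx_j$ on $N$. There is a nonnegative array $(F_{ij})_{i\in P,j\in N}$, with row sums $a_i$ and column sums $b_j$, such that
$$F_{ij}>0\quad\Longrightarrow\quad x_i/x_j\le\kappa_i/\kappa_j.$$
The inequality is strict for at least one pair with $F_{ij}>0$.

The proof is in Appendix C.

**Theorem 5.2 (The same threshold on every strongly connected network).** Consider (5.1) with $W$ irreducible and $\lambda\in(0,1)^n$.

(i) If $\kappa$ is non-uniform and satisfies (3.8) in place of $x$, then the wisdom is improved.

(ii) For every such $W$, every $1<r<n+1$ and every $w>\varphi_n(r)$, there is a $\lambda$ with $\kappa\propto(w,1,\dots,1)$ that undermines the wisdom for $\sigma^2=(1,r,\dots,r)$.

*Proof.* Regarding (i), take $F$ from Lemma 5.1. Then
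$$n^2(\mathcal E^0-\mathcal E(x))=\sum_{i\in P}\sigma_i^2\sum_{j\in N}F_{ij}\Big[(2-b_j)\frac{\sigma_j^2}{\sigma_i^2}-(2+a_i)\Big]. \tag{5.2}$$
The function $\psi(w)=\frac{(n+1)w+n-1}{w+2n-1}$ is strictly increasing for $w>0$. If $F_{ij}>0$, then $\kappa_i/\kappa_j\ge x_i/x_j>1$. The first inequality in (3.8) therefore gives $\sigma_i^2<\sigma_j^2$, and the second gives
$$\sigma_j^2/\sigma_i^2\ge\psi(\kappa_i/\kappa_j)\ge\psi(x_i/x_j).$$
The last step is strict for at least one such pair.

For $0<a\le n-1$ and $0\le b\le1$, let
$$\Gamma_a(b)=\frac{b(a+b)}{2n+a-(2n-1)b},$$
which is nonnegative and increasing in $b$. For $0<b<1$, expansion gives
$$(2-b)\,\psi\Big(\frac{1+a}{1-b}\Big)-(2+a)=\Big(n-1-\frac ab\Big)\Gamma_a(b)\ \ge\ \Big(n-1-\frac ab\Big)\Gamma_a\Big(\frac a{n-1}\Big).$$
The inequality holds because $n-1-a/b$ has the sign of $b-a/(n-1)$. Substituting in (5.2), we obtain
$$n^2(\mathcal E^0-\mathcal E(x))>\sum_{i\in P}\sigma_i^2\,a_i\,\Gamma_{a_i}\Big(\frac{a_i}{n-1}\Big)\Big(n-1-\sum_{j\in N}\frac{F_{ij}}{b_j}\Big).$$
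The right side is nonnegative, since $F_{ij}\le b_j$ and $|N|\le n-1$.

Regarding (ii), let $u=(w,1,\dots,1)^\top$ and $\lambda_i=c_i/(c_i+\varepsilon u_i)$ with $\varepsilon>0$, so that $\kappa=\varepsilon u$. With $L=[c](I-W)$, equation (C.1) below gives
$$L^\top[u]^{-1}x=\varepsilon(\mathbf 1/n-x).$$
By irreducibility, the kernel of $L^\top$ is spanned by $\mathbf 1$. Hence every limit point of $x$ as $\varepsilon\to0$ equals $u/\mathbf 1^\top u$. By Corollary 3.6(iii) and continuity, the wisdom is undermined for small $\varepsilon$. ∎

## 6. Conclusions

For independent unbiased estimates, Theorem 3.5 identifies exactly which pairwise rules guarantee a prescribed gain or loss of wisdom in a group of given size. The extremal groups consist of one individual and $n-1$ identical others. The threshold $2r-1$ of [1] is the large-group limit of $\varphi_n$.

These conditions are optimal among pairwise rules, but a particular allocation can improve the wisdom without satisfying them. Correlated estimates and finite-time behavior are not treated here.

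## Appendix A. Proof of Lemma 3.3

The claim is clear if no $g_{ij}$ is negative. Otherwise, define
$$A_l=\sum_{k\ne l}(t_{lk})_+,\qquad G_l=\sum_{k>l}(g_{lk})_+ .$$
Fix $i<j$ with $g_{ij}<0$, and let $K=\{k\ne i:t_{ik}<0\}$. By (a) and (c), $t_{ik}\ge t_{ij}>0$ for all $k\le j$ with $k\ne i$. So every $k\in K$ satisfies $k>j$ and $t_{jk}\le t_{ik}<0$. By (c), $g_{ik}$ and $g_{jk}$ are nonnegative for these $k$.

Properties (b) and (a) give
$$\sum_{k\in K}|t_{ik}|\ge A_i\ge A_j\ge t_{ij}>0.$$
In particular, $K$ is nonempty. Summing (d) over $K$ yields $A_i|g_{ij}|<t_{ij}(G_i+G_j)$, and hence
$$|g_{ij}|<t_{ij}\Big(\frac{G_i}{A_i}+\frac{G_j}{A_j}\Big).$$
Now sum over all pairs with $g_{ij}<0$. Each term $G_l/A_l$ that occurs receives a total coefficient of at most $A_l$. Therefore
$$\sum_{i<j}(-g_{ij})_+<\sum_lG_l=\sum_{i<j}(g_{ij})_+,$$
that is, $\sum_{i<j}g_{ij}>0$. ∎

## Appendix B. Proof of Lemma 3.4

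Property (a) follows from the labelling and the monotonicity of $p$ and $q$. Property (b) follows from
$$p_{ik}\le x_i+(n-1)x_k\le q_{ik},\qquad\sum_{k\ne i}\big(x_i+(n-1)x_k\big)=n-1.$$

Put
$$e_{ij}=\frac{(v_i-v_j)^2}{v_iv_j}=|v_i-v_j|\,\Big|\frac1{v_i}-\frac1{v_j}\Big|.$$
In the consistent case, $|h_i-h_j|\le p_{ij}|v_i-v_j|$, so $g_{ij}\ge(1-p_{ij}^2)e_{ij}$. In the inconsistent case, $|h_i-h_j|\ge q_{ij}|v_i-v_j|$, so $g_{ij}\ge(q_{ij}^2-1)e_{ij}$. Thus $g_{ij}<0$ implies $t_{ij}>0$ and $v_i\ne v_j$. This proves (c).

Regarding (d), let $i<j<k$ with $g_{ij}<0$ and $t_{ik}<0$. Write
$$D=|v_i-v_j|>0,\qquad s=|h_i-h_j|/D.$$
We have $1<s\le p_{ij}$ in the consistent case and $q_{ij}\le s<1$ in the inconsistent case. In both cases $|g_{ij}|=|1-s^2|e_{ij}\le t_{ij}(1+s)e_{ij}$. It therefore suffices to prove
$$g_{ik}+g_{jk}>|t_{ik}|(1+s)e_{ij}. \tag{B.1}$$
By (a) and (c), $t_{jk}\le t_{ik}<0$ and $g_{ik},g_{jk}\ge0$. So (B.1) holds whenever some $l\in\{i,j\}$ satisfies
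$$g_{lk}>|t_{lk}|(1+s)e_{ij}. \tag{B.2}$$

*The consistent case.* Here $p_{ik},p_{jk}<1$, and the triangle inequality gives
$$sD\le p_{ik}|v_i-v_k|+p_{jk}|v_j-v_k|.$$
Since $s>1$, the point $v_k$ lies outside the closed interval with endpoints $v_i$ and $v_j$. Let $v_l$ be the endpoint farther from $v_k$, and put $d=|v_l-v_k|$. Then $sD\le p_{lk}d+(d-D)$, that is,
$$(1+s)D\le(1+p_{lk})d.$$
Also $|1/v_i-1/v_j|<|1/v_l-1/v_k|$. Multiplying these inequalities gives $(1+s)e_{ij}<(1+p_{lk})e_{lk}$. Since $g_{lk}\ge|t_{lk}|(1+p_{lk})e_{lk}$, (B.2) follows.

*The inconsistent case.* Here $q_{ik},q_{jk}>1>s\ge q_{ij}$, so $x_k>x_j\ge x_i$. There are three subcases.

*Subcase 1: $v_k$ is not strictly between $v_i$ and $v_j$.* The farther endpoint $v_l$ satisfies $e_{lk}\ge e_{ij}>0$. Since $g_{lk}\ge|t_{lk}|(1+q_{lk})e_{lk}$ and $q_{lk}>s$, (B.2) follows.

*Subcase 2: $v_k$ is strictly between $v_i$ and $v_j$, and $x_j>0$.* Then $s\ge q_{ij}>0$, so we can write $\{i,j\}=\{l,m\}$ with $0\le h_l<h_m$.

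One of $i,j$ has both smaller variance and smaller power than $k$, so $h_k>h_l$. If $h_k\le h_m$, then
$$sD=|h_i-h_k|+|h_k-h_j|\ge|v_i-v_k|+|v_k-v_j|=D,$$
contradicting $s<1$. Hence $h_k>h_m$. Put
$$H=h_k-h_l,\qquad d=|v_l-v_k|,\qquad T=Dv_k/v_m.$$
Since $h_k-h_m\ge|v_k-v_m|=D-d$, we have
$$H+d\ge(1+s)D. \tag{B.3}$$
Monotonicity and homogeneity of $q$ give $q_{lk}\le(x_k/x_m)q_{ij}\le(x_k/x_m)s$. Consequently,
$$\frac H{sD}=\frac{h_k-h_l}{h_m-h_l}\ge\frac{h_k}{h_m}=\frac{x_kv_k}{x_mv_m}\ge\frac{q_{lk}}s\cdot\frac{v_k}{v_m},$$
so $H\ge q_{lk}T$. Moreover $T>d$, because $|1/v_l-1/v_m|>|1/v_l-1/v_k|$. Thus $H-d>(q_{lk}-1)T$. Together with (B.3), this yields
$$g_{lk}=\frac{(H-d)(H+d)}{v_lv_k}>(q_{lk}-1)(1+s)\frac{D^2}{v_lv_m},$$
which is (B.2).

*Subcase 3: $v_k$ is strictly between $v_i$ and $v_j$, and $x_i=x_j=0$.* Then $s=0$ and $q:=q_{ik}=q_{jk}>1$. Put $d_i=|v_i-v_k|$, $d_j=|v_j-v_k|$ and $M=\max\{d_i,d_j\}$. We have
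$$h_k\ge qM,\qquad(q+1)M>D,\qquad M(v_i+v_j)\ge d_jv_i+d_iv_j=Dv_k.$$
Therefore
$$g_{ik}+g_{jk}\ge(q^2-1)M^2\,\frac{v_i+v_j}{v_iv_jv_k}>(q-1)\frac{D^2}{v_iv_j},$$
which is (B.1). ∎

## Appendix C. Proof of Lemma 5.1

Let $L=[c](I-W)$ and $\xi_i=nx_i/\kappa_i$. Multiplying $(I-[\lambda]W)V=I-[\lambda]$ on the left by $[c][\lambda]^{-1}$ gives $V=([\kappa]+L)^{-1}[\kappa]$. Hence $([\kappa]+L^\top)\xi=\mathbf 1$, that is,
$$nx-\mathbf 1=-L^\top\xi. \tag{C.1}$$
This is a form of the balance equation in [6, Proposition 2]. If $\xi$ were uniform, then $nx=\mathbf 1$ and $\kappa$ would be uniform. So $\xi$ is non-uniform.

Put $Q_{ij}=c_iW_{ij}$ and $S_t=\{i:\xi_i\le t\}$. Summing (C.1) over $S_t$ gives
$$\sum_{i\in P\cap S_t}a_i-\sum_{j\in N\cap S_t}b_j=\sum_{i\in S_t,\ j\notin S_t}(Q_{ji}\xi_j-Q_{ij}\xi_i). \tag{C.2}$$
The row sums of $Q$ equal its column sums, so the total $Q$-weight entering $S_t$ equals the total weight leaving it. If $S_t$ is a nonempty proper subset, this weight is positive by irreducibility. In that case (C.2) is strictly positive, because $\xi_j>t\ge\xi_i$ in the sum. Otherwise (C.2) is zero.

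List $P$ in order of increasing $\xi$, and assign its members consecutive intervals of lengths $a_i$, starting at $0$. Do the same for $N$, with lengths $b_j$. The two total lengths agree. Let $F_{ij}$ be the length of the overlap of the intervals of $i$ and $j$. Then $F$ has the required row and column sums.

Suppose $\xi_j<\xi_i$. Nonnegativity of (C.2) at $t=\xi_j$ shows that the interval of $j$ ends no later than that of $i$ begins, so $F_{ij}=0$. Hence $F_{ij}>0$ implies $\xi_i\le\xi_j$, which is $x_i/x_j\le\kappa_i/\kappa_j$.

If $\xi_i=\xi_j$ held for every pair with $F_{ij}>0$, then (C.2) would vanish for all $t$. This is impossible because $\xi$ is non-uniform. ∎
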